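# The Undercoverage of the Mahalanobis Prediction Region for Log-Concave Data in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Olive's nonparametric prediction region for an $m\times1$ random vector is the hyperellipsoid, based on the sample mean and covariance matrix, that contains $n(1-\delta)+O(m)$ of the $n$ training cases. This paper finds the order of its undercoverage for iid data from each log-concave density. For fixed $\delta$, all sufficiently large $m$, and every $n\ge m+2$, the coverage falls short of $1-\delta$ by an amount of exact order $\min\{1,m^2/(n\sigma)\}$. Here $\sigma$ is the standard deviation of the population squared Mahalanobis distance, and the constants depend only on $\delta$.

Thus the coverage tends to zero for all log-concave distributions if $n=o(m^{3/2})$, and the critical sample size takes every order from $m^{3/2}$ to $m^2$. A leave-one-out enlargement restores the coverage, while in high dimension no fixed fraction of it does. A limit formula is also given for multivariate regression with nearly equal leverages, when $\sigma\to\infty$ and the bias of the distances is $O(\sigma)$.

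KEY WORDS: conformal prediction, leverage, log-concave distribution, multivariate kurtosis, multivariate regression, prediction region.

## 1. Introduction

This paper determines how quickly the dimension may grow before the nonparametric prediction region of Olive (2013, 2015) loses its coverage. Let $y_1,\dots,y_n,y_f$ be iid $m\times1$ random vectors with a density, where $m\ge2$ and $n\ge m+2$. Let $D_z^2=(z-\bar y)^TS^{-1}(z-\bar y)$, where $\bar y$ and $S$ are the sample mean and covariance matrix of the training cases $y_1,\dots,y_n$. The region for the future case $y_f$ is
$$R_0=\{z:D_z^2\le D_{(c)}^2\},\tag{1}$$
where $D_{(c)}$ is the $c$th smallest training distance.

Olive observes that $c=\lceil n(1-\delta)\rceil$ gives too little coverage in moderate samples, and he increases the rank. His rule, equations (11) and (12) of Olive (2015), satisfies
$$n(1-\delta)\le c\le 1+\min\{n(1-\delta/2),\ n(1-\delta)+m\}.\tag{2}$$
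The theory for the region holds $m$ fixed, and the rule is supported by simulation.

A density is *log-concave* if its logarithm is concave. Normal distributions, uniform distributions on convex bodies, and affine images of independent exponential variables are examples. Let $F$ and $\sigma$ be the cdf and standard deviation of the population squared distance $(y-\mu)^T\Sigma^{-1}(y-\mu)$, where $\mu=E(y)$ and $\Sigma=\mathrm{Cov}(y)$. Then $m^2+\sigma^2$ is the multivariate kurtosis of Mardia (1970). Put
$$\rho=\frac{m^2}{n\sigma}.\tag{3}$$

The main result, Theorem 5, has the following consequence. For each $\delta\in(0,1)$ there are positive constants $a$, $A$, and $m_0$ such that
$$a\min(1,\rho)\ \le\ 1-\delta-P(y_f\in R_0)\ \le\ A\min(1,\rho)\tag{4}$$
for every $m\ge m_0$, every $n\ge m+2$, every rank satisfying (2), and every log-concave density. The lower bound holds for each distribution separately. Since $\sigma^2\le8m$, even the most favorable log-concave distribution needs a rank correction of order $m^{3/2}$, whereas (2) supplies order $m$.

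For normal data, the training distances have a scaled beta distribution and the future distance has a scaled $F$ distribution. See Wilks (1963) and Chew (1966). The scale $m^{3/2}$ for that case can be read from these classical distributions. For arbitrary data, uniform convergence over hyperellipsoids bounds the undercoverage by $O(m/\sqrt n)$. See Gao, Shan, Srinivas, and Vijayaraghavan (2025), and see Zeng, Liu, Jing, and Wei (2025) for related bounds on data reuse. That bound is uninformative for $n\le m^2$ and gives no lower bound. Frey (2013) found the worst case undercoverage of the shorth interval, and Bai, Mei, Wang, and Xiong (2021) found the undercoverage of linear quantile regression with Gaussian predictors.

Two examples show the range of (3).

**Example 1.** Multivariate normal data have $\sigma^2=2m$, and independent exponential coordinates give $\sigma^2=8m$. In both cases the critical sample size $m^2/\sigma$ has order $m^{3/2}$. The uniform distribution on a ball has $\sigma^2=4m/(m+4)$, so its critical sample size has order $m^2$.

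**Example 2.** The density proportional to $\exp(-|y|^\beta)$, with $\beta\ge1$, is log-concave and elliptically contoured with a decreasing generator. For fixed $m$, region (1) estimates its highest density region. Here
$$1+\frac{\sigma^2}{m^2}=\frac{\Gamma((m+4)/\beta)\,\Gamma(m/\beta)}{\Gamma((m+2)/\beta)^2}.$$
Since $(\log\Gamma)''(x)$ has order $x^{-1}+x^{-2}$, the variance $\sigma^2$ has order $1+m/\beta$. Every critical order from $m^{3/2}$ to $m^2$ therefore occurs in this family.

Section 2 collects bounds for quadratic forms. Sections 3 and 4 treat iid data and multivariate regression, and Section 5 derives (4) and other consequences.

## 2. Quadratic Forms in Log-Concave Vectors

The coverage is affine invariant, so assume $E(y)=0$ and $\mathrm{Cov}(y)=I$. Put $d=m+1$ and $u=(1,y^T)^T$, so $E(uu^T)=I$, and let $M=\sum_{i=1}^nu_iu_i^T$. Write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letter $C$ denotes an absolute constant, while $a$ and $A$ denote positive constants that depend only on the parameters fixed in a statement. Their values may change from line to line.

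The following known facts about log-concave vectors will be used.

**(F1)** Linear images and independent sums are log-concave. If $Q$ is convex, then $P(Q(y)\le q)$ is log-concave in $q$. See Prékopa (1973).

**(F2)** If $W$ is a polynomial of degree at most two with $E[W(y)^2]=1$, then for $\lambda>0$,
$$P(|W(y)|\le\lambda)\le C\sqrt\lambda\qquad\text{and}\qquad P(|W(y)|\ge\lambda)\le Ce^{-\sqrt\lambda/C}.$$
See Carbery and Wright (2001). In particular, $P(|W(y)|\ge C^{-1}\log^3n)$ decreases faster than every power of $n$.

**(F3)** For symmetric $B$, $\mathrm{Var}(y^TBy)\le8\|B\|_F^2$. This is Theorem 1.2 of Letwin (2026); the case $B=I$ is due to Chen and Klartag (2026). With an unspecified absolute constant, which would suffice here, it also follows from Theorem 1.1 of Bizeul, Klartag, and Lehec (2026). Hence $\sigma^2\le8m$, and $\mathrm{Var}(u^TBu)\le10\|B\|_F^2$ for symmetric $d\times d$ matrices $B$.

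**(F4)** If $n\ge Cd$, then $M\succeq nI/2$ with probability at least $1-2e^{-n/C}$. Oliveira (2016) proves this when the fourth moments of $e^Tu$ are bounded over unit vectors $e$, which holds by (F2).

A direct calculation gives $E\|M/n-I\|_F^2=(E|u|^4-d)/n\le Cm^2/n$. Since $nM^{-1}-I=nM^{-1}(I-M/n)$,
$$\|nM^{-1}-I\|_F\le2\|M/n-I\|_F\quad\text{when } M\succeq nI/2.\tag{5}$$

The first theorem bounds the probability of a thin ellipsoidal shell. Parts b) and c) use standard convexity arguments. Call a point $z$ *central* if $f(z)\ge e^{-2m}\sup f$, where $f$ is the density of $y$.

**Theorem 1.** Let $y$ be log-concave and let $Q$ be a nonconstant convex quadratic. Let $G$ and $s$ be the cdf and standard deviation of $Q(y)$. Fix $0<\eta<1/2$.

a) For all $q$ and all $w>0$, $G(q)-G(q-w)\le C\sqrt{w/s}$. If $\eta\le G(q)\le1-\eta$, then
$$a\min(1,w/s)\le G(q)-G(q-w)\le Aw/s.$$

b) The population mean is central. The mean of $k$ iid cases is central with probability at least $1-(2/e)^{mk}$.

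c) Suppose $Q(y)=(y-z)^TB(y-z)$, where $z$ is central and $B$ is positive definite. Given the direction of $y-z$, the density of $\log Q(y)$ is at most $Cm$. Also $s\ge E[Q(y)]/(Cm)$.

**Proof.** a) The first bound is (F2) applied to $Q-q$, whose root mean square is at least $s$. It gives $G(q-w_0)\ge G(q)/2$ for $w_0=\eta^2s/(4C^2)$. By (F1), $\log G$ is concave, so for $w\le w_0$,
$$G(q)-G(q-w)\le\log\frac{G(q)}{G(q-w)}\le\frac{w}{w_0}\log2.$$
For $w>w_0$ the bound $w/w_0$ is trivial.

Put $w_1=3s/\sqrt\eta$. Chebyshev's inequality gives $q\ge E(Q)-s/\sqrt\eta$, and then $G(q+w_1)\ge1-\eta/2$. Thus $\log G(q+w_1)-\log G(q)\ge\eta/2$. Concavity gives $G(q-w)\le G(q)\exp(-\eta w/(2w_1))$, which proves the lower bound.

b) Let $V=\log(\sup f/f)$, a convex function. Integrate $\sqrt{f(y)f(z)}\le f((y+z)/2)$ over $y$ and take the supremum over $z$ to get $Ee^{V(y)/2}\le2^m$. Jensen's inequality gives $V(0)\le2m\log2$. The value of $V$ at the sample mean is at most $k^{-1}\sum V(y_i)$, so Markov's inequality gives the second claim.

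c) Given the direction $\omega$, the radius $r=|y-z|$ has density $\varphi(r)\propto r^{m-1}f(z+r\omega)$. If $1-1/m\le\lambda\le1$, then
$$f(z+\lambda r\omega)\ge f(z+r\omega)^\lambda f(z)^{1-\lambda}\ge e^{-2}f(z+r\omega),$$
so $\varphi(\lambda r)\ge e^{-3}\varphi(r)$. Integration over $\lambda$ gives $r\varphi(r)\le e^3m$. This bounds the density of $\log r$, and $\log Q-2\log r$ depends only on $\omega$.

If $s\le E(Q)/4$, Chebyshev's inequality puts $\log Q$ in an interval of length $8s/E(Q)$ with probability at least $3/4$. The bound on $s$ follows. □

Taking $Q(y)=|y|^2$ recovers the known range
$$1/C\le\sigma\le\sqrt{8m}.\tag{6}$$

## 3. Coverage for the Location and Dispersion Model

It is convenient to replace distances by leverages. Let
$$h(z)=(1,z^T)M^{-1}(1,z^T)^T=\frac1n+\frac{D_z^2}{n-1}.$$
Put $h_i=h(y_i)$, $h_f=h(y_f)$, and $t=h_{(c)}$. Then $\sum_{i=1}^nh_i=d$. Almost surely the $h_i$ are less than one and distinct. Indeed, $h_1-h_2$ is a rational function of the data, and it is nonzero when $y_1=\bar y\ne y_2$.

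For $0\le\theta\le1$, define
$$q_\theta=\frac{t}{1-\theta t},\qquad R_\theta=\{z:h(z)\le q_\theta\},\qquad\pi_\theta=P(y_f\in R_\theta),\qquad\alpha=\frac{c}{n+1}.\tag{7}$$
Then $R_0$ is region (1). The Sherman–Morrison formula
$$(M+uu^T)^{-1}=M^{-1}-\frac{M^{-1}uu^TM^{-1}}{1+u^TM^{-1}u}\tag{8}$$
shows that $h_i/(1-h_i)$ is the score of $y_i$ computed from the other training cases. So $R_1$ is the leave-one-out region. See Steinberger and Leeb (2023) for leave-one-out prediction in general.

The next theorem handles large $\rho$.

**Theorem 2.** Fix $0\le\theta<1$, and consider any sequence of dimensions, sample sizes, and log-concave densities.

a) If $\rho\to\infty$ and $\limsup\alpha<1$, then $\pi_\theta\to0$.

b) If $\rho/\log^4m\to\infty$, then $\pi_\theta\to0$ even for $c=n$.

**Proof.** By (6), $m\to\infty$, and eventually $n\le Cm^2$. Put $\gamma=1-\theta$ and $\mathcal I_i=\{h_f\le h_i/(1-\theta h_i)\}$. Coverage implies that at least $n+1-c$ of these events occur. For any event $\Omega$ that is symmetric in the training cases,
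$$P(y_f\in R_\theta,\ \Omega)\le\frac{n}{n+1-c}\,P(\mathcal I_1\cap\Omega).\tag{9}$$

Let $M_0=M-u_1u_1^T$, $T_0=\mathrm{tr}\,M_0^{-1}$, and $v^2=\mathrm{tr}\,M_0^{-2}$. Put
$$\ell=u_1^TM_0^{-1}u_1,\qquad b=u_f^TM_0^{-1}u_f,\qquad w=u_1^TM_0^{-1}u_f.$$
By (8), $h_1/(1-\theta h_1)=\ell/(1+\gamma\ell)$ and $h_f=b-w^2/(1+\ell)$. Hence $\mathcal I_1$ implies
$$\gamma\ell^2\le(1+\ell)|\ell-b|+w^2.\tag{10}$$

Let $e$ be a unit eigenvector for the smallest eigenvalue of $M_0$. Condition on $M_0$ and use (F2) and (F3). Outside an event of probability $o(1/n)$,
$$\max(|\ell-T_0|,\ |b-T_0|,\ |w|)\le v\log^3n\qquad\text{and}\qquad|e^Tu_1|\le\log^3n.\tag{11}$$
By passing to subsequences, it is enough to treat two cases.

*Case 1: $n\le m^{5/4}$.* Let $T=\mathrm{tr}\,M^{-1}$ and
$$\Omega_L=\{m/(Ln)\le T\le L,\ \ \mathrm{tr}\,M^{-2}\le LT/n\}.$$
We first show that $P(y_f\in R_\theta,\Omega_L^c)\to0$ as $L\to\infty$, uniformly along the sequence. Since $T\ge d^2/\mathrm{tr}\,M$ and $E(\mathrm{tr}\,M)=nd$, the lower bound on $T$ fails with probability at most $1/L$. Put $M_+=M+u_fu_f^T$. The ratios
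$$\frac{T}{h_f},\qquad\frac{\mathrm{tr}\,M^{-2}}{u_f^TM^{-2}u_f},\qquad\frac{(n+1)\,u_f^TM_+^{-2}u_f}{\mathrm{tr}\,M_+^{-1}}$$
are uniformly bounded in probability. For the first two this follows from (F2), and the third has mean one by exchangeability. Now $u_f^TM^{-2}u_f=(1+h_f)^2u_f^TM_+^{-2}u_f$ and $\mathrm{tr}\,M_+^{-1}\le T$. Coverage implies $h_f\le1/\gamma$, so the claim follows.

Fix $L$, and suppose that $\Omega_L$ and (11) hold. Then $\lambda_{\min}(M)\ge\sqrt n/L$, while $\lambda_{\min}(M)\le e^TMe\le\lambda_{\min}(M_0)+\log^6n$. Eventually $\lambda_{\min}(M_0)\ge\lambda_{\min}(M)/2$. Interlacing of eigenvalues gives $T\le T_0\le3T$ and $v^2\le5\,\mathrm{tr}\,M^{-2}$. Therefore
$$T_0=O(1),\qquad v/T_0=O(m^{-1/2}),\qquad v/T_0^2=O(n/m^{3/2})=O(m^{-1/4}).$$
By (11), $\ell/T_0\to1$ and the right side of (10) is $o(T_0^2)$, so (10) eventually fails. Thus $P(\mathcal I_1\cap\Omega_L)=o(1/n)$, and (9) proves both parts.

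*Case 2: $n>m^{5/4}$.* Now let $\Omega_L$ be the event that $\mathrm{tr}\,M\le2nd$ and that each matrix $M_{(i)}=M-u_iu_i^T$ satisfies
$$M_{(i)}\succeq(n-1)I/2\qquad\text{and}\qquad\|M_{(i)}-(n-1)I\|_F\le Lm\sqrt n.$$
Both $\|M-nI\|_F$ and $\max_i|u_i|^2$ have mean square at most $Cnm^2$. Together with (F4) and Chebyshev's inequality, this gives $P(\Omega_L^c)\le C/L^2+o(1)$.

On $\Omega_L$, $T_0$ has order $m/n$ and $v\le C\sqrt m/n$. So (10) and (11) eventually force $|\ell-b|\ge am^2/n^2$. Given any $M_0$ that satisfies the displayed conditions, (5) and (F3) show that $\ell-b$ has mean zero and standard deviation at most
$$\frac Cn\Big(\sigma+\frac{Lm}{\sqrt n}\Big)=\frac{Cm^2}{n^2}\Big(\frac1\rho+\frac{L}{\sqrt{\rho\sigma}}\Big).$$
By (6) and (F2), $P(\mathcal I_1\cap\Omega_L)\le C\exp(-a_L\rho^{1/4})+o(1/n)$ for some $a_L>0$. The factor in (9) is bounded under a) and is at most $Cm^2$ under b). In either case the right side of (9) tends to zero. Now let $L\to\infty$. □

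When $\rho$ is small, the undercoverage can be far below the sampling error of $t$. The approach is to compare $R_\theta$ with $R_1$, and then to compare $R_1$ with an event whose probability is exactly $\alpha$.

For the rest of this section, $G$ and $s$ denote the conditional cdf and standard deviation of $h_f$ given the training data. The following technical theorem shows that Theorem 1 applies at $q_1$. Its proof adds several future cases to the sample; compare Liang and Barber (2025).

**Theorem 3.** Fix $0<\eta<1/2$ and $K\ge1$. Suppose the density is log-concave, $\eta\le\alpha\le1-\eta$, $\rho\le K$, and $m\ge m_0(\eta,K)$. Then $t\le d/(\eta n)\le1/4$. There is an event $\Omega$, determined by the training data, with $P(\Omega^c)\le A/n$ and the following properties.

a) On $\Omega$, $M\succeq nI/2$, $\bar y$ is central, $\mathrm{tr}\,M^{-1}\ge d/(2n)$, and $1/C\le ns\le C\sqrt m$.

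b) On $\Omega$, $\eta/2\le G(q_1)\le1-\eta/2$ and $t\ge m/(4n)$.

c) $E[1_\Omega/(ns)]\le A/\sigma$ and $P(\Omega,\ ns\le A\sigma)\ge1/2$.

**Proof.** By (6), $n\ge m^{3/2}/(3K)$. At least $\eta n$ of the $h_i$ are $t$ or more, and all of them sum to $d$. This bounds $t$.

a) Let $\Omega_0$ be the event that $M\succeq nI/2$, $\bar y$ is central, and $\mathrm{tr}\,M\le2nd$. Then $P(\Omega_0^c)\le A/n$ by (F4), Theorem 1b, and Chebyshev's inequality. On $\Omega_0$, the conditional mean of $h_f$ is $\mathrm{tr}\,M^{-1}\ge d^2/\mathrm{tr}\,M\ge d/(2n)$. The upper bound on $s$ follows from (F3). The lower bound follows from Theorem 1c applied to $h-1/n$.

b) Add $k=\lceil\log^2n\rceil$ iid cases $y_{n+1},\dots,y_{n+k}$, and let $H_1,\dots,H_{n+k}$ be the leverages in the enlarged sample. Keep $M$ and $h$ as before, with $h_i=h(y_i)$. Put $H_i^0=h_i$ for $i\le n$ and $H_i^0=h_i/(1+h_i)$ for $i>n$.

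Let $j>n$ and $i\ne j$. Given all cases except $y_j$, the variable $u_i^TM^{-1}u_j$ has mean square $u_i^TM^{-2}u_i$, which is at most $2h_i/n$ on $\Omega_0$. By (F2), outside a further event of probability $1/n$, all such pairs satisfy
$$(u_i^TM^{-1}u_j)^2\le2h_i(\log^6n)/n.$$
For $N\succeq0$ we have $M^{-1}-M^{-1}NM^{-1}\preceq(M+N)^{-1}\preceq M^{-1}$. Apply this with $N=\sum_{j>n,\,j\ne i}u_ju_j^T$, and then apply (8) if $i>n$. The result is
$$(1-\varepsilon)H_i^0\le H_i\le H_i^0\quad\text{for all }i,\qquad\text{where }\varepsilon=2k(\log^6n)/n.$$

Consequently, an added case with $H_j^0<(1-\varepsilon)t$ has rank at most $c+k$ among the $H_i$. An added case of rank at most $c$ has $H_j^0\le t/(1-\varepsilon)$. The ranks of the added cases form a uniformly random subset of $\{1,\dots,n+k\}$. Given the training data, their $H_j^0$ are iid with cdf $\tilde G(x)=G(x/(1-x))$.

Apply the inequality of Hoeffding (1963), with tolerance $\eta/16$, to these two hypergeometric and two binomial proportions. Outside an event of probability $A/n$,
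$$\tilde G((1-\varepsilon)t)\le\alpha+\eta/4\qquad\text{and}\qquad\tilde G(t/(1-\varepsilon))\ge\alpha-\eta/4.\tag{12}$$
These inequalities involve only the training data. Let $\Omega$ be the part of $\Omega_0$ on which they hold.

By Theorem 1a and $ns\ge1/C$, the two values of $\tilde G$ in (12) differ by at most $A\sqrt{\varepsilon m}$. This is below $\eta/4$ for large $m$, because $m\le(3Kn)^{2/3}$. Since $G(q_1)=\tilde G(t)$, we obtain $|G(q_1)-\alpha|\le\eta/2$. Chebyshev's inequality now gives $q_1\ge d/(2n)-s\sqrt{2/\eta}\ge m/(3n)$. Hence $t=q_1(1-t)\ge m/(4n)$.

c) Write $nh_f=|u_f|^2+u_f^T(nM^{-1}-I)u_f$. By (F3) and (5),
$$E[1_\Omega(ns-\sigma)^2]\le Cm^2/n\le CK\sigma.$$
Thus $P(\Omega,\ ns<\sigma/2)\le A/\sigma$. Since $1/(ns)\le C$ on $\Omega$, the first claim follows. The second follows from Markov's inequality and $\sigma\ge1/C$. □

Part a) of the next theorem is an application of the conformal rank argument of Vovk, Gammerman, and Shafer (2005). For related uses of an augmented sample with Mahalanobis distances and leverages, see Stellato, Van Parys, and Goulart (2017) and Tebjou, Frehse, and Chamroukhi (2023). Part b) supplies the precision needed for a lower bound at every $n$.

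**Theorem 4.** a) For iid data from any density, $\pi_1\ge\alpha$.

b) Under the conditions of Theorem 3, $\pi_1\le\alpha+A\rho/\sqrt m$.

**Proof.** a) Put $w_i=u_i^TM^{-1}u_f$. After $y_f$ is added to the sample, the leverages are
$$H_f=\frac{h_f}{1+h_f}\qquad\text{and}\qquad H_i=h_i-\frac{w_i^2}{1+h_f}.$$
Let $\mathcal C$ be the event that $H_f$ is among the $c$ smallest of these $n+1$ values. By exchangeability, $P(\mathcal C)=\alpha$. Since $H_i\le h_i$, the event $\mathcal C$ implies $H_f\le t$, which is equivalent to $y_f\in R_1$.

b) Suppose $H_f\le t$ and $\mathcal C$ fails. At least $c$ training cases have $H_i<H_f$, and one of them has $h_i\ge t$. Since $w_i^2\le h_ih_f$, this case satisfies
$$h_i-H_f<\frac{w_i^2}{1+h_f}\le h_iH_f.$$
It follows that
$$t\le h_i<h_f\le q_1\qquad\text{and}\qquad t-H_f<w_i^2.\tag{13}$$

The event $\Omega^c$ contributes at most $A/n\le A\rho/\sqrt m$, so work on $\Omega$. Let $\kappa=m^{3/2}/n^2$. If $t-H_f\le\kappa$, then $q_1-2\kappa\le h_f\le q_1$. By Theorems 1a and 3, this has probability at most $A\kappa n/\sigma=A\rho/\sqrt m$.

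It remains to bound the probability of (13) with $w_i^2>\kappa$. Condition on the training data and fix $i$ with $t\le h_i\le q_1$. Put $Q=h_f-1/n$ and $L_i=w_i-1/n$. These are a quadratic form and a linear form in $y_f-\bar y$. If $w_i^2>\kappa$ and $h_f\le q_1$, then
$$L_i^2\ge a\sqrt m\,Q/n.\tag{14}$$
Condition (14) depends only on the direction of $y_f-\bar y$.

By Theorem 3a, $Q$ has mean at least $m/(4n)$ and standard deviation at most $C\sqrt m/n$, and $E(L_i^2)\le Am/n^2$. By (F2), the probability of (14) is at most
$$P\Big(Q<\frac m{8n}\Big)+P\Big(L_i^2\ge\frac{am^{3/2}}{8n^2}\Big)\le Ae^{-am^{1/8}}.$$
The further condition $t\le h_f\le q_1$ confines $\log Q$ to an interval of length $Am/n$. By Theorem 1c, both conditions hold with probability at most
$$A(m^2/n)\,e^{-am^{1/8}}.\tag{15}$$

Let $J$ be the number of training cases with $t\le h_i\le q_1$. We claim that $E(J1_\Omega)\le Am^2$. Suppose $t<h_1\le q_1$. Then $t$ is the $c$th smallest of $h_2,\dots,h_n$. Let $t'$ be the $c$th smallest leverage in the sample without $y_1$. Deleting $y_1$ multiplies each remaining leverage by a factor between $1$ and $1/(1-h_1)$, so $t\le t'\le t/(1-h_1)$. On $\Omega$, the deleted score $\ell=h_1/(1-h_1)$ therefore satisfies
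$$\frac m{4n}\le t'\le\ell\le\frac{t}{1-2t}\le t'\Big(1+\frac{Am}n\Big).$$
Given $y_2,\dots,y_n$, this confines $\log(\ell-1/(n-1))$ to a fixed interval of length $Am/n$. Theorem 1b and 1c, applied to the reduced sample, bound the probability by $Am^2/n+(2/e)^{m(n-1)}$. Summing over the cases, and adding one for the case with $h_i=t$, proves the claim.

Multiplying (15) by $E(J1_\Omega)$ gives $A\rho\sigma m^2e^{-am^{1/8}}$, which is at most $A\rho/\sqrt m$ by (6). □

**Theorem 5.** Fix $0<\eta<1/2$ and $0\le\theta<1$. There are positive constants $a$, $A$, and $m_0$, depending only on $\eta$ and $\theta$, such that
$$a\min\Big(1,\frac{m^2}{n\sigma}\Big)\ \le\ \frac c{n+1}-P(y_f\in R_\theta)\ \le\ A\min\Big(1,\frac{m^2}{n\sigma}\Big)$$
for every $m\ge m_0$, every $n\ge m+2$, every log-concave density on $\mathbb R^m$, and every $c$ with $\eta\le c/(n+1)\le1-\eta$.

**Proof.** By Theorem 2a, there is a $K=K(\eta,\theta)\ge1$ such that $\pi_\theta\le\eta/2$ whenever $\rho>K$. In that range, $\eta/2\le\alpha-\pi_\theta\le1$.

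Suppose $\rho\le K$. Then $\pi_1-\pi_\theta=E[G(q_1)-G(q_\theta)]$. On the event $\Omega$ of Theorem 3,
$$q_1-q_\theta=\frac{(1-\theta)t^2}{(1-t)(1-\theta t)}$$
lies between two constant multiples of $m^2/n^2$. Theorems 1a and 3 give
$$\pi_1-\pi_\theta\le A\frac{m^2}{n}E\Big(\frac{1_\Omega}{ns}\Big)+\frac An\le A\rho.$$
Restricting the expectation to $\Omega\cap\{ns\le A\sigma\}$ gives $\pi_1-\pi_\theta\ge a\rho$. By Theorem 4,
$$a\rho-A\rho/\sqrt m\le\alpha-\pi_\theta\le A\rho.$$
Increase $m_0$ until $A/\sqrt{m_0}\le a/2$. □

## 4. Coverage for Multivariate Regression

This section finds the limiting coverage in the model $y_i=B^Tx_i+\epsilon_i$. The design is fixed, contains a constant, and has full column rank $p$. Let $g_1,\dots,g_n$ be its leverages and let $g_f=x_f^T(X^TX)^{-1}x_f$. The errors, including $\epsilon_f$, are iid with mean zero and a log-concave density. Now $F$ and $\sigma$ refer to the error distribution.

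Let $W=\sum\hat\epsilon_i\hat\epsilon_i^T$ be formed from the least squares residuals. Put $r_f=y_f-\hat y_f$,
$$U_i=n\hat\epsilon_i^TW^{-1}\hat\epsilon_i,\qquad U_f=nr_f^TW^{-1}r_f.$$
The pseudodata region (27) of Olive (2015) contains $y_f$ exactly when $U_f\le U_{(c)}$.

One more known inequality is needed. If $Z=\sum Z_i$ is a sum of independent, mean zero, $d_1\times d_2$ random matrices, then by Tropp (2016),
$$E\|Z\|^2\le C\log^2(d_1+d_2)\,\big(\|E(ZZ^T)\|+\|E(Z^TZ)\|+E\max_i\|Z_i\|^2\big).\tag{16}$$

**Theorem 6.** Let $\Delta=m(m+p)/n+mg_f$. Consider a sequence of these models with $c/n\to1-\delta\in(0,1)$,
$$\sigma\to\infty,\qquad\Delta=O(\sigma),\qquad\frac mn\sum_{i=1}^n\Big|g_i-\frac pn\Big|=o(\sigma).$$
Then
$$P(U_f\le U_{(c)})=F\big(F^{-1}(1-\delta)-\Delta\big)+o(1).\tag{17}$$

**Proof.** Assume $\mathrm{Cov}(\epsilon)=I$. By (6), $m\to\infty$ and $(m+p)/n=O(m^{-1/2})$. Put $N=nW^{-1}-I$ and $\tau=\mathrm{tr}\,N$. We first show that
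$$\|N\|=o_P(1)\qquad\text{and}\qquad\|N\|_F=o_P(\sigma).\tag{18}$$

Let $\mathcal E$ be the $n\times m$ error matrix. For an orthogonal projection $\Pi$ of rank $r$, expanding the square gives
$$E\|\mathcal E^T\Pi\mathcal E-rI\|_F^2\le Cm^2\sum_{i,j}\Pi_{ij}^2=Cm^2r.\tag{19}$$
Hence $\|W/n-I\|_F=O_P(m/\sqrt n+p\sqrt m/n)=O_P(\sqrt\sigma)$.

Write $W=\mathcal E^T\mathcal E-Z^TZ$, where $Z=\sum o_i\epsilon_i^T$ and the $o_i^T$ are the rows of a matrix whose columns form an orthonormal basis for the design space. By (16), $E\|\mathcal E^T\mathcal E-nI\|^2\le Cnm\log^2m=o(n^2)$. If $p\le m^2$, use (16) with
$$E\max_ig_i|\epsilon_i|^2\le m+\sigma\sqrt p$$
to get $E\|Z\|^2\le C(m+p)\log^2m=o(n)$. If $p>m^2$, then (19) gives $\|Z\|^2=O_P(p)=o_P(n)$. Thus $\|W/n-I\|=o_P(1)$, and (18) follows.

Next, $r_f=\epsilon_f-b_f$, where $b_f$ is a linear combination of training errors with covariance matrix $g_fI$. By (F1) and (F3), $|b_f|^2=mg_f(1+o_P(1))$. The error $\epsilon_f$ is independent of $N$ and $b_f$. So $\epsilon_f^TN\epsilon_f=\tau+o_P(\sigma)$ by (F3), and the cross term in $U_f$ is $O_P(\sqrt{mg_f})=o_P(\sigma)$. Therefore
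$$U_f=|\epsilon_f|^2+\tau+mg_f+o_P(\sigma).\tag{20}$$

Let $j$ be uniform on $\{1,\dots,n\}$, independent of the data. Then $g_j=O_P(p/n)$ and $mg_j=mp/n+o_P(\sigma)$. Delete case $j$. Its prediction error is $r_j=\hat\epsilon_j/(1-g_j)$, its leverage as a future case is $g_j/(1-g_j)$, and the new residual matrix $W_j$ satisfies $W=W_j+(1-g_j)r_jr_j^T$. The argument for (20) applies to the reduced sample. Deletion changes $\tau$ by at most $n/\lambda_{\min}(W_j)=O_P(1)$. Hence
$$V_j:=nr_j^TW_j^{-1}r_j=|\epsilon_j|^2+\tau+mg_j+o_P(\sigma),$$
and in particular $V_j=m(1+o_P(1))$. By (8),
$$U_j=\frac{(1-g_j)^2V_j}{1+(1-g_j)V_j/n}=V_j-\Big(2mg_j+\frac{m^2}n\Big)(1+o_P(1)).$$
It follows that
$$U_j=|\epsilon_j|^2+\tau-m(m+p)/n+o_P(\sigma).\tag{21}$$

Let $\xi=F^{-1}(1-\delta)$ and fix $\zeta>0$. The fraction of cases whose remainder in (21) exceeds $\zeta\sigma$ in absolute value tends to zero in probability. By Theorem 1a, $F(\xi\pm\zeta\sigma)$ stays away from $1-\delta$. The law of large numbers for the indicators of $|\epsilon_i|^2\le\xi\pm\zeta\sigma$ then gives
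$$U_{(c)}=\xi+\tau-m(m+p)/n+o_P(\sigma).$$
Compare this with (20). The term $\tau$ cancels, and the first bound in Theorem 1a removes the remainders. □

**Example 3.** Suppose the errors are normal, all leverages including $g_f$ equal $p/n$, $m\to\infty$, and $\sqrt m\,(m+2p)/n\to\lambda<\infty$. Then (17) gives the limit $\Phi(z_{1-\delta}-\lambda/\sqrt2)$. For $\lambda=1$, a nominal 90% region has limiting coverage of about 72%. With independent centered exponential error coordinates, the limit is $\Phi(z_{1-\delta}-\lambda/\sqrt8)$.

## 5. Three Applications

In this section the data are iid and log-concave, $\delta\in(0,1)$ is fixed, and $m$ is large. Take $\eta=\min(\delta,1-\delta)/4$.

The first application is the proof of (4). Under (2), $\eta\le\alpha\le1-\eta$ and
$$|\alpha-(1-\delta)|\le\frac{m+1}n\le\frac{C\rho}{\sqrt m}.$$
By Theorem 2a, choose $K$ so that $\pi_0\le(1-\delta)/2$ for $\rho>K$. This gives (4) in that range. For $\rho\le K$, the displayed difference is negligible beside the bounds in Theorem 5, and (4) follows. Thus, as $m\to\infty$, the coverage tends to $1-\delta$ if and only if $n\sigma/m^2\to\infty$. It tends to zero whenever $n=o(m^{3/2})$, including every rule that takes $n$ proportional to $m$.

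The second application is the choice of rank. Suppose $n$ is at least a sufficiently large constant times $m^2/\sigma$. Coverage increases with $c$. By Theorem 5, it is at least $1-\delta$ when $\alpha\ge1-\delta+A\rho$, and it is below $1-\delta$ when $\alpha<1-\delta+a\rho$. The smallest adequate rank is therefore
$$c=n(1-\delta)+\Theta(m^2/\sigma).$$
If instead $n=o(m^{3/2}/\log^4m)$, then no rank is adequate, even one chosen from the data. By Theorem 2b, region (1) has coverage tending to zero although it contains all $n$ training cases.

The third application is the choice of cutoff. With $c=\lceil(n+1)(1-\delta)\rceil$, the region $R_1$ has coverage at least $1-\delta$ for every density, by Theorem 4a. It only replaces $t$ by $t/(1-t)$ and needs no refitting. The coefficient of $t$ in the denominator cannot be lowered. For each fixed $\theta<1$, the proof of (4) applies to $R_\theta$, which therefore undercovers for every log-concave density and every $n\ge m+2$ once $m\ge m_0(\delta,\theta)$.

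## 6. Discussion

Including a case in the fit lowers its squared distance by about $m^2/n$. For log-concave data, the ratio of this shift to $\sigma$ determines the order of the undercoverage at every sample size.

The constants and $m_0$ were not evaluated. The results do not conflict with the simulations of Olive (2015), which use $m\le10$ and $n=3(m+p)^2$. Heavy-tailed errors, such as the multivariate $t$ and lognormal errors in those simulations, are outside the log-concave class, and regions based on robust estimators are not treated. For regression, only the limit (17) is proved. The two-sided finite sample bound is for iid data.
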